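# Direct Optimization of MAP and NDCG over Linear Rankers: Approximation Ratios That Are Tight under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct optimization in learning to rank seeks the model with the smallest *basic loss*, the sum over training queries of one minus the evaluation measure. We determine how closely this minimum can be approached by efficient algorithms that output a linear model. Let d be the number of features and n the maximum list length, and let ties count against the model. We give a randomized polynomial-time algorithm whose loss is within a factor O(d) of the optimum for Mean Average Precision (MAP), and within O(d log n) for Normalized Discounted Cumulative Gain (NDCG) without cutoff. It needs no margin, noise or distributional assumption. Under the randomized Exponential Time Hypothesis (ETH), both factors are optimal up to constants. More generally, for a class of measures that we call regular, one quantity read off from the measure governs the trade-off between running time and approximation ratio. For reciprocal rank and measures with a fixed cutoff, ETH excludes every finite ratio in polynomial time. The lower bounds rest on an elementary gap construction with real polynomials.

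*Key words:* Learning to rank, Evaluation measures, Approximation algorithms, Exponential Time Hypothesis

## 1. Introduction

A ranking model for Information Retrieval (IR) is trained on queries with judged documents and assessed by a measure such as MAP or NDCG. It is natural to train it on that same measure. Xu et al. [21] formalize this goal as the minimization of a basic loss over linear models. Since the loss is discontinuous, they study two types of upper bounds on it, which account for AdaRank, PermuRank and SVM^map.

An upper bound limits the loss of the model that is returned, but it does not compare that loss with the loss of the best model. Three questions therefore remain. (1) Can an efficient algorithm guarantee a basic loss comparable to the optimum on every training set? (2) What is the best such guarantee? (3) Which property of the measure decides it?

We answer these questions for linear models. Let N be the size of the input.

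(1) We give an algorithm, ShuffleRank, which fits hard-margin Ranking SVMs to random fragments of the lists and keeps the fit with the best value of the measure. In time N^{t+O(1)} its approximation ratio is O(1 + d/t) for MAP and O(1 + (d/t) log n) for NDCG. The ratio for MAP depends on neither the number of queries nor the length of the lists.

(2) Under randomized ETH there is a constant c > 0 such that, for fixed t and d ≥ t/c, no algorithm with running time O(N^t) has ratio cd/t for MAP or c(d/t) log n for NDCG. In particular, NDCG is harder to approximate than MAP by a factor of order log n. For Mean Reciprocal Rank (MRR), Winners Take All (WTA), Precision@p and NDCG@p, no such algorithm can guarantee even a small positive constant score when a perfect model exists.

(3) Consider a list with a single irrelevant document. Let γ(B) be the loss when this document comes first, divided by the loss when a 1/B fraction of the relevant documents precede it. For every regular measure (Section 4.1) and fixed d sufficiently larger than t, the best ratio in time N^{Θ(t)} under ETH is γ(N^{Θ(t/d)}), up to a factor 1 ± ε.

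Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the framework, Section 5 the algorithm and Section 6 the lower bounds. Sections 7 and 8 contain discussions and the conclusion. The theorems are proved in the appendices.

## 2. Related Work

Direct optimization methods minimize upper bounds [21, 22], smooth the measure [19], or follow specially designed gradients [4]. Chaudhuri and Tewari [5] bound the cumulative MAP and NDCG losses of perceptron-like algorithms through surrogate losses and margins. Rudin and Wang [18] show that convex proxies can give poor rankings, and they optimize rank statistics by integer programming. We know of no earlier polynomial-time algorithm whose ratio for the MAP loss is bounded in terms of d alone, and of no tight lower bound for MAP or NDCG.

With two documents per query, the problem is to minimize the errors of a halfspace. Kearns and Li [13] obtain a ratio close to d by drawing samples until one is free of errors; see also [1]. Hardness within 2^{log^{1−ε} d} is shown in [2, 7] under various complexity assumptions. Conditional time lower bounds with exponent growing in d are known for exact and additively approximate optimization [10, 16]. Our matching bounds use long lists, and we make no new claim about halfspaces.

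ShuffleRank follows the sample-and-validate pattern of [8, 13]. Its analysis uses the sampling lemma [9] and a subsampling argument in the style of Clarkson and Shor [6]. Emulating a concave function of rank by sampling irrelevant documents is an idea found in [20]. The new step is Theorem 2, which transfers guarantees from random fragments to the measure at the price γ(B).

Our reduction splits an instance into blocks, as in [17], and checks a polynomial identity at many points, as in algebraic proof systems [15]. The general gap theorem for parameterized problems under ETH in [3] loses polylogarithmic factors in the exponent. We avoid such a loss by using real polynomials and linear inequalities.

## 3. Learning to Rank

The training set S has m queries. Each query has at most n labeled documents, at least one of them relevant, and each document z has a feature vector φ(z) ∈ ℚ^d. A model w ∈ ℝ^d sorts the documents by the score wᵀφ(z). Among equal scores, lower labels come first. For a measure E with values in [0, 1], the basic loss of [21] is

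$$R(w)=\sum_{i=1}^m\bigl(1-E(\pi_i(w),\mathbf y_i)\bigr),\qquad R^*=\min_w R(w),$$

where π_i(w) is the ranking and **y**_i the labels of query i. A randomized algorithm has *ratio* α if, with probability at least 2/3, it returns w with R(w) ≤ αR\*. We write N ≥ 16 for the bit length of S, assume n ≥ 2, and take log to base 2.

Consider a list with binary labels and r relevant documents. Let b_j be the number of irrelevant documents above the j-th highest relevant one, so that b_1 ≤ … ≤ b_r. A measure has *swap costs* c_r(j, b) if

$$1-E=\sum_{j=1}^r h_j(b_j),\qquad h_j(x)=\sum_{b=1}^{x}c_r(j,b).$$

Average precision, and NDCG with a discount D, have the respective swap costs

$$c_r(j,b)=\frac{j}{r(j+b-1)(j+b)},\qquad c_r(j,b)=\frac{D(j+b-1)-D(j+b)}{D(1)+\dots+D(r)}.$$

Unless stated otherwise, NDCG has the standard discount D(p) = 1/log(1 + p) and no cutoff.

Graded NDCG, with a fixed increasing sequence of gains starting at zero, reduces to the binary case. Threshold the labels at each grade. Both DCG and ideal DCG are sums of their thresholded versions, weighted by the gain increments. Hence graded NDCG is a convex combination of binary NDCGs, with nonzero coefficients Ω(1/n). We may therefore regard S as a collection of binary lists with weights θ = Ω(1/N) and total weight m. Then R is the weighted sum of their losses.

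We treat arithmetic on swap costs as exact. For NDCG, rounding to polynomially many bits changes the probabilities and ratios below by exponentially small amounts.

## 4. Approximation Framework

### 4.1. Regular Measures

A measure is *regular* with exponent a ≥ 1 if its swap costs are positive and computable in polynomial time, and the following hold for all j ≤ j′ ≤ r and b ≥ 1:

- **(R1)** c_r(r, b) is nonincreasing in b, and c_r(r, 1) ≥ (2r)^{−a}.
- **(R2)** h_j ≥ h_r.
- **(R3)** c_r(j, b)/c_r(j′, b) ≤ c_r(j, 1)/c_r(j′, 1) ≤ (j′/j)^a.

Thus higher relevant documents matter more, but only polynomially more. For B > 1 define

$$\gamma_r(B)=\frac{\sum_{j=1}^{r}c_r(j,1)}{\sum_{r/B<j\le r}c_r(j,1)}.$$

This is the quantity described in the introduction. It is nonincreasing in B and equals 1 when B > r. Let γ_S(B) be its maximum over the lists of S.

**Theorem 1.** *MAP and NDCG are regular. Put κ = 1 for MAP and κ = 2 for NDCG. Then*

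$$\gamma_r(B)\le \frac{3\log^\kappa(r+2)}{\log B}\quad(2\le B\le r),\qquad \gamma_r(B)\ge\frac{\log^\kappa r}{4\log B}\quad(2\le B\le\sqrt r).$$

*NDCG with discount p^{−σ}, for fixed σ > 0, is also regular, and has γ_r(B) = Θ((r/B)^σ) for 2 ≤ B ≤ r.*

The proof is in Appendix A.

### 4.2. Random Tests

A *test* consists of a relevant document and a set of irrelevant documents from the same list. A model *passes* if it scores the relevant document strictly above every member of the set. An empty test is always passed.

For a list with r relevant and u ≥ 1 irrelevant documents, put β_b = c_r(r, b) − c_r(r, b+1) for 1 ≤ b < u, and β_u = c_r(r, u). These numbers are nonnegative, and

$$h_r(x)=\sum_{b=1}^u\beta_b\min(x,b)\qquad(0\le x\le u).\tag{1}$$

A *random test* is drawn in two steps.

1. Choose a triple consisting of a list, one of its relevant documents z, and b ∈ {1, …, u}. Each triple has probability θbβ_b/(2m). With the remaining probability, return an empty test.
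2. Shuffle the irrelevant documents of the list together with b stop marks. Return z and the documents that precede the first mark.

By (1) and (R2), r Σ_b bβ_b = r h_r(u) ≤ Σ_j h_j(u) ≤ 1. The triples thus have total probability at most 1/2, and every model fails a random test with probability at most 1/2.

### 4.3. Relation between Tests and the Basic Loss

Fix an optimal model w\*. For a random test, define

$$\eta=\Pr[w^*\text{ fails}],\qquad V(w)=\Pr[w^*\text{ passes and }w\text{ fails}].$$

**Theorem 2.** *For a regular measure, 2mη ≤ R\*. Moreover, for every w and every B > 1,*

$$R(w)\le\gamma_S(B)\,\bigl(R^*+8mB^aV(w)\bigr).$$

The proof is in Appendix B. The bound involves only the tests that w\* passes. These can all be passed simultaneously, so fitting them is a convex problem.

## 5. Direct Optimization Algorithm

For a set of tests, *the SVM* is the program

$$\min\|w\|^2\quad\text{subject to}\quad w^\top(\phi(z)-\phi(z'))\ge1,$$

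with one constraint for each relevant–irrelevant pair (z, z′) within a test. Its feasibility can be decided, and its unique solution found, in polynomial time [14]. Figure 1 shows the algorithm. The parameter J = O(log N) is fixed in Appendix C.

> **Input:** training set S, measure E, number of rounds T.
>
> If the SVM on all relevant–irrelevant pairs of all lists is feasible, return its solution. Otherwise set ŵ = 0.
>
> **For** each of T rounds
> - Choose s uniformly from {2, 4, …, 2^J}.
> - Draw s independent random tests.
> - If their SVM has a solution w with R(w) < R(ŵ), set ŵ = w.
>
> **End For**
>
> **Output** ŵ.

Figure 1: The ShuffleRank algorithm.

A round takes time polynomial in N, with an exponent that depends only on the measure.

**Theorem 3.** *For a regular measure with exponent a, ShuffleRank has*

*(i) ratio (1 + ε)γ_S(B), whenever B > 1, 0 < ε ≤ 1 and T ≥ 4J(400B^a/ε)^d;*

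*(ii) ratio (1 + 2^{a+3}d/τ)γ_S(2), whenever 1 ≤ τ ≤ d and T ≥ 4J·16^τ.*

*In particular, for fixed d, t and ε it attains ratio (1 + ε)γ_S(N^{t/(ad)}) in time O(N^{t+C}), where C depends only on the measure.*

The proof is in Appendix C. Part (i) is useful when there are few features, and part (ii) when there are many. Together they give bounds that hold uniformly in d.

**Theorem 4.** *For every integer t ≥ 1, ShuffleRank with T = 4JN^t runs in time O(N^{t+C}). Its ratio is*

$$O(1+d/t)\ \text{ for MAP},\qquad O\bigl(1+(d/t)\log n\bigr)\ \text{ for binary or graded NDCG}.$$

*The constants do not depend on d, t or S.*

The proof is in Appendix D.

## 6. Lower Bounds

By ETH we mean its randomized form: for some positive constant δ₀, no bounded-error algorithm solves 3-SAT on v variables in time O(2^{δ₀v}). The results below concern algorithms that output a linear model, and they hold already for binary labels. Since d is fixed, the constant in the running time may depend on d arbitrarily.

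### 6.1. Regular Measures

**Theorem 5.** *Assume ETH. There is a constant C₀ such that the following hold for all fixed integers t ≥ 1 and d ≥ 2C₀t, and all randomized algorithms that run in time O(N^t) on training sets with d features.*

*(i) For a regular measure and fixed ε ∈ (0, 1), no such algorithm has ratio*

$$\max\bigl\{1,\ (1-\varepsilon)\,\gamma_S(N^{C_0t/d})\bigr\}.$$

*(ii) Let c = 1/(16C₀) and d ≥ t/c. No such algorithm has ratio cd/t for MAP, or ratio c(d/t) log n for NDCG.*

The proof is in Appendix E. Its idea is that, to push an irrelevant document below a 1/B fraction of the relevant ones, the model may raise any one of about B groups. Each query then poses a B-way choice. We show that making even a small fraction of these choices consistently takes time B^{Ω(d)}.

### 6.2. Reciprocal Rank and Cutoff Measures

**Theorem 6.** *Assume ETH, and fix t and d as in Theorem 5. Let E be MRR, WTA, Precision@p or NDCG@p, with p fixed, and fix ε ∈ (0, 1/2). No randomized algorithm with running time O(N^t) finds, with probability at least 2/3 on every training set with d features and R\* = 0, a linear model whose mean value of E exceeds 2ε. In particular, no such algorithm has a finite ratio.*

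The proof is in Appendix F.

### 6.3. Summary of Results

Table 1: Best worst-case ratio for the basic loss of linear models, under ETH. In the last column, t lies between a sufficiently large constant and cd.

| Measure | Polynomial time | Time O(N^t) |
|---|---|---|
| MAP | Θ(d) | Θ(d/t) |
| NDCG | Θ(d log n) | Θ((d/t) log n) |
| MRR, WTA, Precision@p, NDCG@p | no finite ratio | no finite ratio |

A restriction of the form t ≤ cd is necessary. The hyperplanes on which two scores agree divide ℝ^d into N^{O(d)} regions, so exact optimization is possible in time N^{O(d)}.

## 7. Discussions

**The two types of bounds.** An exact minimizer of the exponential type one bound of [21] has ratio at most e − 1, because 1 − E ≤ e^{1−E} − 1 ≤ (e − 1)(1 − E). By Theorem 5, finding one for MAP or NDCG takes time N^{Ω(d)} under ETH.

The convex type two bounds have no ratio bounded in terms of d and n, as the usual outlier example shows. Take d = 1 and one relevant and one irrelevant document per query. Let their feature difference x_i be 1 for m − 1 queries and −m for the last. Each convex type two bound of [21] becomes Σ_i χ(wx_i), with χ convex and χ′(0) < 0. The derivative at w = 0 is positive, with or without a quadratic regularizer. Every minimizer is therefore negative and misranks m − 1 queries, whereas w = 1 misranks one.

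**Unseen queries.** Our upper bounds carry over to expected loss when queries are drawn independently from one distribution and have at most n documents. We use Haussler's inequality [11]. If a class of [0, 1]-valued functions has at most Γ restrictions to any 2m points, then, except with probability 4Γe^{−Ω(ζm)}, the empirical mean x̂ and expectation x of every member satisfy |x̂ − x| ≤ (ζ + x̂ + x)/3.

Here the losses on 2m queries are determined by the signs of at most mn² linear forms, so Γ ≤ (2mn² + 1)^d. Let opt be the least expected loss per query of a linear model. Apply the inequality to the returned model and to an optimal one. With probability 0.99, every w with R(w) ≤ αR\* has expected loss at most

$$4\alpha\cdot\mathrm{opt}+O\bigl(\alpha\, d\log(mn)/m\bigr).$$

**Scope.** These are worst-case results, and we report no experiments. A ratio of order d is informative when the optimal loss is small. The instances behind Theorem 5 have lists that are very long compared with d, so the theorem does not determine the best ratio for short lists.

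## 8. Conclusion and Future Work

Under ETH, the basic loss of a linear ranker can be approximated in polynomial time within Θ(d) for MAP and Θ(d log n) for NDCG, and within no finite factor for MRR or the fixed-cutoff measures considered here. For regular measures, the trade-off with running time is determined by how the loss changes as one irrelevant document approaches the top of the list.

Three directions remain open here. One is a matching theory for measures with geometric discounts, which violate (R3). Another is whether learners that output nonlinear models can do better against the best linear model on unseen queries. A third is to attain the same ratios deterministically.

## A. Proof of Theorem 1

**Regularity.** For average precision, c_r(r, b) = 1/((r+b−1)(r+b)) and h_j(x) = x/(r(j+x)). These give (R1) with a = 2, and (R2). The quotient

$$\frac{c_r(j,b)}{c_r(j',b)}=\frac j{j'}\cdot\frac{j'+b-1}{j+b-1}\cdot\frac{j'+b}{j+b}$$

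is nonincreasing in b. At b = 1 it equals (j′+1)/(j+1) ≤ j′/j, which gives (R3).

For NDCG, the function ψ(x) = −D′(x) = ln 2/((1+x) ln²(1+x)) is decreasing and log-convex. So is

$$\Delta(p)=D(p)-D(p+1)=\int_0^1\psi(p+x)\,dx.$$

Monotonicity gives (R2) and the first part of (R1). Log-convexity gives the first inequality of (R3). Since (1+x)/x and ln(1+x)/x decrease, ψ(x)/ψ(x′) ≤ (x′/x)³ for x ≤ x′. Hence Δ(j)/Δ(j′) ≤ (j′/j)³, and c_r(r, 1) ≥ Δ(1)r^{−4} ≥ (2r)^{−4}. Thus a = 4 suffices.

For D(p) = p^{−σ}, the same argument applies to ψ(x) = σx^{−σ−1}, with an exponent a depending on σ.

**Estimates.** Let 2 ≤ B ≤ r and j₀ = ⌊r/B⌋ ≥ 1. From Bj₀ ≤ r < B(j₀+1) we get

$$B^{1/3}\le\frac{B+2}{3}\le\frac{r+2}{j_0+2}\le B.\tag{2}$$

For average precision, c_r(j, 1) is proportional to 1/(j+1). Comparison with integrals gives

$$\ln\frac{r+2}{2}\le\sum_{j=1}^r\frac1{j+1}\le\ln(r+1),\qquad \ln\frac{r+2}{j_0+2}\le\sum_{j=j_0+1}^r\frac1{j+1}\le\ln\frac{r+1}{j_0+1}\le2\ln B.$$

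The upper bound on γ_r(B) follows from (2), and the lower bound from (r+2)/2 ≥ √r.

For NDCG the sums telescope, giving γ_r(B) = (D(1) − D(r+1))/(D(j₀+1) − D(r+1)). With the standard discount this equals

$$\Bigl(1-\frac1{\log(r+2)}\Bigr)\frac{\log(j_0+2)\,\log(r+2)}{\log\frac{r+2}{j_0+2}}.$$

The first factor lies in [1/2, 1], and j₀ + 2 ≥ √r when B ≤ √r. Both bounds now follow from (2). With discount p^{−σ}, use (j₀+1)/(r+1) ≤ 2/3 and r/B < j₀ + 1 ≤ 2r/B. ∎

## B. Proof of Theorem 2

Fix a list, and define

$$g(x)=\sum_{b=1}^u\beta_b\,\frac{bx}{x+b}.$$

Since bx/(x+b) ≤ min(x, b), equation (1) gives g ≤ h_r. For 1 ≤ x ≤ u we also have

$$g(x)-g(x-1)=\sum_{b=1}^u\frac{\beta_b\,b^2}{(x+b)(x+b-1)}\ \ge\ \frac14\sum_{b=x}^u\beta_b=\frac14\,c_r(r,x).\tag{3}$$

For a relevant document z, let x_z and x_z\* count the irrelevant documents above it under w and w\*. Sorting these counts gives the sequences b_j and b_j\*.

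Given the choice (z, b), the model w fails exactly when one of its x_z offending documents precedes all b marks. This has probability x_z/(x_z + b). Applying the same formula to w\*, and using g ≤ h_r ≤ h_j,

$$2m\eta=\sum_{\text{lists}}\theta\sum_j g(b_j^*)\le R^*.$$

Given (z, b), the probability that w\* passes and w fails is at least the positive part of the difference of the two failure probabilities. Therefore

$$2mV(w)\ \ge\ \sum_{\text{lists}}\theta\sum_z\bigl[g(x_z)-g(x_z^*)\bigr]_+\ \ge\ \sum_{\text{lists}}\theta\sum_j e_j,\tag{4}$$

where e_j = [g(b_j) − g(b_j\*)]₊. To verify the second inequality, write the sum over z as

$$\sum_{x\ge1}\bigl(g(x)-g(x-1)\bigr)\cdot\#\{z: x_z^*<x\le x_z\}.$$

Each count is at least [#{z : x_z ≥ x} − #{z : x_z\* ≥ x}]₊, and equality holds when both sequences are sorted.

For j > r/B, condition (R3) and inequality (3) give c_r(j, x) ≤ B^a c_r(r, x) ≤ 4B^a(g(x) − g(x−1)). Summing over b_j\* < x ≤ b_j yields

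$$h_j(b_j)\le h_j(b_j^*)+4B^ae_j\qquad(j>r/B).\tag{5}$$

It remains to account for j ≤ r/B. For j ≤ j′, (R3) and b_j ≤ b_{j′} imply

$$\frac{h_j(b_j)}{c_r(j,1)}\le\frac{h_{j'}(b_j)}{c_r(j',1)}\le\frac{h_{j'}(b_{j'})}{c_r(j',1)}.$$

The sequence h_j(b_j)/c_r(j, 1) is thus nondecreasing. With weights c_r(j, 1), its mean over all j is at most its mean over j > r/B. Equivalently,

$$\sum_{j=1}^rh_j(b_j)\le\gamma_r(B)\sum_{j>r/B}h_j(b_j).$$

Insert (5), sum over the lists with weights θ, and apply (4). ∎

## C. Proof of Theorem 3

**Lemma 1.** *Draw s independent random tests.*

*(a) With probability at least ½·4^{−ηs}, their SVM has a solution w with V(w) ≤ 2d/s.*

*(b) Let s ≥ d and let K ≥ 1 be an integer. With probability at least ½·4^{−ηs}(eK)^{−d}, their SVM has a solution w with V(w) ≤ 2d/(Ks).*

*Proof.* Since η ≤ 1/2, the model w\* passes all s tests with probability (1 − η)^s ≥ 4^{−ηs}. Condition on this event. The tests are now independent draws from μ, the distribution of a random test given that w\* passes it. The SVM on any set of such tests is feasible, since a multiple of w\* satisfies its constraints. Also, V(w) ≤ μ(w fails).

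By the optimality conditions, the solution of a feasible SVM is a nonnegative combination of the vectors of its tight constraints. By Carathéodory's theorem, at most d of these vectors suffice. Hence there is a *basis* of at most d tests such that every subcollection containing the basis has the same solution.

Extend the sample to s′ = Ks independent tests from μ, with K = 1 in case (a). Let w′ be the solution for all s′ tests. Among s′ + 1 tests, any test that is failed by the solution for the other s′ must belong to a fixed basis of the whole collection. There are at most d such tests. By symmetry, the expectation of μ(w′ fails) is at most d/(s′ + 1). Markov's inequality gives V(w′) ≤ 2d/s′ with probability at least 1/2, which proves (a).

This event does not depend on the order of the s′ tests. Under a uniformly random order, a given basis lies among the first s tests with probability at least

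$$\binom sd\Big/\binom{s'}d\ \ge\ \frac{(s/d)^d}{(es'/d)^d}=(eK)^{-d}.$$

In that case the first s tests already have solution w′. This proves (b). ∎

We now prove the theorem. If R\* = 0, positivity of the swap costs implies that w\* orders every relevant–irrelevant pair strictly. The initial step then returns an optimal model.

Otherwise w\* misorders some pair. For the list containing it, (R1) gives

$$\eta\ge\frac{\theta g(1)}{2m}\ge\frac{\theta\, c_r(r,1)}{4m}\ge N^{-O(1)}.$$

We can therefore fix J = O(log N), without knowing η, so that 2^J ≥ 2d/η. For any τ ∈ [1, d], a round then chooses s with τ/η ≤ s < 2τ/η with probability 1/J.

For (i), take τ = d and K = ⌈8B^a/ε⌉ ≤ 9B^a/ε. By Lemma 1(b), a round yields V(w) ≤ 2η/K ≤ R\*/(mK) with probability at least

$$\frac{(16eK)^{-d}}{2J}\ \ge\ \frac{(400B^a/\varepsilon)^{-d}}{2J}.$$

Theorem 2 then gives R(w) ≤ (1 + ε)γ_S(B)R\*.

For (ii), Lemma 1(a) shows that a round yields V(w) ≤ 2dη/τ ≤ dR\*/(mτ) with probability at least 16^{−τ}/(2J). Apply Theorem 2 with B = 2.

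In both cases, all T rounds fail with probability at most e^{−2} < 1/3. The last assertion of the theorem is (i) with B = N^{t/(ad)}. ∎

## D. Proof of Theorem 4

Put ω = t log N ≥ 4 and Λ = log^κ(n+2). By Theorem 1, γ_S(B) ≤ max{1, 3Λ/log B} for all B ≥ 2.

**Case 1: ω ≥ 20ad.** Let B = 2^{ω/(2ad)} ≥ 2. Then (400B^a)^d = 400^d·2^{ω/2} ≤ N^t. Theorem 3(i) with ε = 1 gives ratio O(1 + Λd/ω).

**Case 2: ω < 20ad.** Let τ = min{d, ω/4}. Then 1 ≤ τ ≤ d, 16^τ ≤ N^t and τ ≥ ω/(20a). Theorem 3(ii) gives ratio O(Λd/τ) = O(Λd/ω).

Since log(n+2) = O(log N), the ratio is O(1 + (d/t) log^{κ−1} n) in both cases. ∎

## E. Proof of Theorem 5

We reduce from Subset Sum. The sparsification lemma [12] and the textbook reduction from 3-SAT give the following standard consequence of ETH. For some rational ξ ∈ (0, 1], no bounded-error algorithm solves Subset Sum on ν nonnegative integers of O(ν) bits in time O(2^{ξν}).

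**Lemma 2.** *Fix integers k ≥ 1 and Q ≥ 2k. From such an instance one can construct, in time 2^{ν/k}ν^{O(1)}, a rational δ > 0 and sets G, A_1, …, A_Q of affine functions on ℝ^{4k−1}. Each set has O(2^{ν/k}) members, and all numbers have O(ν) bits. Call a point v admissible if λ(v) > −δ for all λ ∈ G, and call ρ ∈ A_i active at v if ρ(v) < δ. Then:*

1. *If the instance is solvable, there is a point at which all members of G are nonnegative and each A_i has a member equal to zero.*
2. *At an admissible point, each A_i has at most one active member. If at least 2k of the sets A_i have one, the instance is solvable.*
3. *Each member of each A_i is the average of two members of G.*

*Proof.* **Construction.** Pad the instance with zeros and split it into k blocks of ℓ = ⌈ν/k⌉ numbers. For an integer 0 ≤ x < 2^ℓ, let f_i(x) be the sum of the numbers in block i selected by the bits of x. Let M be the sum of all the numbers, let W be the target, and put U = k(2Q)^k·2^ℓ.

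A point v consists of the coefficients of a real polynomial P of degree at most k − 1, the coefficients of a real polynomial Z of degree at most 2k − 2, and numbers y_1, …, y_k. For i = 1, …, Q, let A_i consist of the functions

$$\rho_{i,x}(v)=Z(i)-2xP(i)+x^2\qquad(x\in\mathbb Z,\ |x|\le U).$$

These are affine in v. Let G express the following conditions, each written as inequalities λ(v) ≥ 0, with x ranging over integers:

$$|P(i)-x|\le\rho_{i,x}\qquad(i\le Q,\ |x|\le U),\tag{6}$$

$$0\le P(i)\le2^\ell-1,\qquad |y_i-f_i(x)|\le M\rho_{i,x}\qquad(i\le k,\ 0\le x<2^\ell),\tag{7}$$

$$y_1+\dots+y_k=W.\tag{8}$$

Condition (6) contributes the two functions ρ_{i,x} ± (P(i) − x), which proves property 3.

**Solvable instances.** Suppose Σ_i f_i(x_i) = W. Let P interpolate P(i) = x_i for i ≤ k, and set Z = P² and y_i = f_i(x_i). By Newton's formula, P(i) is the sum over 0 ≤ j < k of $\binom{i-1}{j}$ times the j-th forward difference of P at 1. That difference is an integer of absolute value at most 2^{j+ℓ}. Thus P(i) is an integer in [−U, U] for every i ≤ Q.

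Now ρ_{i,x} = (P(i) − x)² is the square of an integer, and it vanishes for x = P(i). Conditions (6)–(8) follow, which proves property 1.

**Exact form of property 2.** Suppose v satisfies (6)–(8). If ρ_{i,x}(v) ≤ 0, then (6) forces P(i) = x and ρ_{i,x}(v) = 0. So x is unique, and Z(i) = P(i)².

If this occurs for 2k indices i, the polynomial Z − P² has more roots than its degree allows. Hence Z = P². For i ≤ k, put x_i = ⌊P(i)⌋, which lies in [0, 2^ℓ) by (7). Then (6) reads P(i) − x_i ≤ (P(i) − x_i)², so P(i) = x_i. By (7), y_i = f_i(x_i), and by (8) the instance is solvable.

**Tolerance.** Let H ≥ 1 bound the absolute values of all coefficients above, which are integers, and put δ = (4kH)^{−4k−1}. Consider any system of inequalities λ_l ≥ 0, where each λ_l belongs to G or equals some −ρ_{i,x}.

If this system is infeasible, Farkas' lemma gives μ_l ≥ 0 with Σ μ_lλ_l ≡ −1. The identity consists of 4k linear equations in μ. By Cramer's rule, a basic solution has at most 4k nonzero entries, each at most (4kH)^{4k}. Thus δΣμ_l ≤ 1, and no point can satisfy λ_l > −δ for all l.

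Consequently, whenever some functions ρ are active at an admissible point, there is a point that satisfies (6)–(8) exactly and has ρ ≤ 0 for all of them. Property 2 follows from its exact form. ∎

**Parameters.** Set

$$C_0=32/\xi,\quad k=\lfloor d/4\rfloor,\quad Q=\lceil2k/\varepsilon\rceil,\quad r=\lceil2^{\xi\nu/(2t)}\rceil,\quad B=r^{C_0t/d}.$$

Since k ≥ d/8 and d ≥ 2C₀t, we have 2^{2ν/k} ≤ B ≤ √r. Apply Lemma 2. For large ν, the numbers |G| + 2 and |A_i| are at most B.

Write a model as w = (w₀, v), setting any features beyond the first 4k to zero. For an affine function λ, let λ[w] be the linear form obtained by multiplying its constant term by w₀. Then λ[w] = w₀λ(v/w₀) when w₀ > 0. We specify each document by its score, a linear form whose coefficients are its features.

**The training set** has two kinds of queries.

- The *guard query* has one relevant document, with score 0. Its irrelevant documents have scores −w₀ and −λ[w] − δw₀ for λ ∈ G. We include ⌈2^a⌉(Q+1) copies of this query.
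- For i = 1, …, Q, *check query i* has one irrelevant document, with score 0. For each ρ ∈ A_i it has ⌊r/B⌋ relevant documents with score δw₀ − ρ[w]. Further relevant documents with score −w₀ bring their number to r.

Thus n = r + 1 and r ≤ N = O(rν). Building S and running an O(N^t) algorithm on it takes time 2^{ξν/2}ν^{O(1)}.

**Losses.** Call w *valid* if w₀ > 0 and v/w₀ is admissible. A valid model has zero loss on the guard queries. Any other model loses at least c_1(1, 1) ≥ 2^{−a} on each of them, so its total loss exceeds Q.

For a valid model, the loss on check query i is

$$L_1=\sum_{j>r/B}c_r(j,1)\quad\text{if }A_i\text{ has an active member},\qquad L_0=\sum_{j=1}^rc_r(j,1)\quad\text{otherwise}.$$

Here L₁ < L₀ ≤ 1 and L₀/L₁ = γ_r(B).

**Decision.** Suppose an algorithm has ratio max{1, (1 − ε)γ_r(B)} on these training sets. Run it, and accept if its output is valid and at least 2k of the sets A_i have an active member. By property 2, an unsolvable instance is never accepted.

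If the instance is solvable, property 1 gives R\* ≤ QL₁. With probability at least 2/3, the output then has loss at most Q·max{L₁, (1 − ε)L₀} ≤ Q, so it is valid. A loss of at most QL₁ forces every A_i to have an active member. A loss of at most (1 − ε)QL₀ forces at least εQ ≥ 2k of them to have one. In either case we accept. This solves Subset Sum in time O(2^{ξν}), contradicting ETH.

Since N ≥ r, we have γ_S(N^{C₀t/d}) ≤ γ_r(B), which proves (i). For (ii), take ε = 1/2. Theorem 1 and log n ≤ 2 log r give

$$\tfrac12\gamma_r(B)\ \ge\ \frac{d}{8C_0t}\log^{\kappa-1}r\ \ge\ \frac{cd}{t}\log^{\kappa-1}n.\qquad∎$$

## F. Proof of Theorem 6

Use k, Q, Lemma 2 and the notation of Appendix E, and put p = 1 for MRR and WTA. For i = 1, …, Q, create a query with

- p relevant documents of score δw₀ − ρ[w], for each ρ ∈ A_i;
- ⌈p/ε⌉ irrelevant documents of score 0, and the same number of score −2λ[w] for each λ ∈ G.

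The training set has size O(2^{ν/k}ν). Building it and running the algorithm again takes time at most 2^{ξν/2}ν^{O(1)}.

If the instance is solvable, take w₀ = 1 and v from property 1. No irrelevant document has a positive score, while every query has p relevant documents of score δ > 0. Hence R\* = 0.

Now let w be arbitrary, and put x = max{0, max_{λ∈G}(−λ[w])}. The highest score of an irrelevant document is 2x. If a relevant document comes first in query i, then δw₀ − ρ[w] > 2x for some ρ ∈ A_i. Property 3 gives −ρ[w] ≤ x, so δw₀ > x ≥ 0. It follows that w is valid and that ρ is active at v/w₀.

If no relevant document comes first, the first ⌈p/ε⌉ documents are irrelevant, and E ≤ ε on that query.

A mean value of E above 2ε therefore requires a relevant document to come first in at least εQ ≥ 2k queries. By property 2, this event implies that the instance is solvable. Accepting exactly when the output of the algorithm has this property would solve Subset Sum in time O(2^{ξν}), contradicting ETH. ∎
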